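# Convex but Uncomputable: Training Two-Layer Matrix ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a wide two-layer ReLU network with weight decay is equivalent to a finite-dimensional convex program. Such formulations suggest that the optimal loss can be computed, or at least estimated, given enough time. We show that convexity offers no such guarantee. When the ReLU acts on the eigenvalues of a hidden matrix, training is still a convex program of the same size. Yet no algorithm, whatever its running time, approximates its value within a constant factor, or even within $(\log n)^\theta$ on $n$ samples for any $\theta<1/4$. For these networks there is no critical width, and infinite-width networks can outperform all finite ones by an arbitrarily large factor. We determine exactly which symmetric-cone activations make the optimal loss computable. On the Boolean cube, we also show that the known semidefinite relaxation is tight up to a polylogarithmic factor for the matrix ReLU, although it is polynomially loose for the entrywise ReLU.

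## 1 Introduction

Convex reformulations are among the few tools that describe the global optimum of a neural network exactly. Prakhya, Birdal and Yurtsever (2025) gave a particularly economical one. They showed that training a wide two-layer ReLU network on $n$ samples, with $d$ inputs and $c$ outputs, is a completely positive program in a matrix of order $2n+d+c$. They concluded that a finite critical width suffices, that infinite width brings no further gain, and that semidefinite programming gives lower bounds, which were close to the optimum in their experiments.

This paper asks how much of that picture follows from convexity. Their lifting needs only one property of the ReLU: it is the projection onto a self-dual cone. The *matrix ReLU*, which sets the negative eigenvalues of a symmetric matrix to zero, has the same property. Eigenvalue rectification is the nonlinearity of SPDNet (Huang and Van Gool, 2017), and spectral functions of learned matrix pencils underlie parametric matrix models (Cook et al., 2024) and spectral neurons (Shtoff, 2026). For this activation the convex formulation survives, but its consequences fail.

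Our contributions are as follows:

- We prove that the optimal weight-decay loss of a two-layer matrix ReLU network cannot be approximated by any algorithm within $(\log n)^\theta$, for any $\theta<1/4$, even with one output (Theorem 1). This yields a dichotomy: for activations built from symmetric cones, the optimal loss is computable if and only if the cones have bounded rank.
- We show that no finite network is optimal on a dataset with 20 samples, and that infinite-width networks can beat all finite ones by an unbounded factor (Proposition 2 and Theorem 2).
- We identify the relaxation of Prakhya et al. as exact training with a learned self-dual cone. On binary inputs it approximates matrix ReLU training within $O(d^3)$, for any number of samples and outputs (Theorem 3).

## 2 Background

We write $\mathbb S^N$ for the real symmetric $N\times N$ matrices. The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. Each $W\in\mathbb S^N$ splits spectrally as $W=W_+-W_-$ with $W_\pm\succeq0$, and $|W|=W_++W_-$. Projection matrices are always orthogonal.

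**Definition 1 (Self-dual cone).** A cone $K$ in a Euclidean space $E\ne\{0\}$ is self-dual if $K=\{a:\langle a,b\rangle\ge0\ \forall b\in K\}$. By Moreau's decomposition, $a=\mathrm{proj}_K(w)$ if and only if $w=a-b$ with $a,b\in K$ and $\langle a,b\rangle=0$.

**Definition 2 (Symmetric cone).** A self-dual cone is symmetric if its linear automorphisms act transitively on its interior. The irreducible ones are $\mathbb R_+$ (rank 1), the Lorentz cones (rank 2), the real, complex and quaternionic positive semidefinite cones of order $N$ (rank $N$), and one exceptional cone of rank 3 (Faraut and Korányi, 1994).

**Definition 3 (Gram cone).** For a nonempty family $\mathcal K$ of self-dual cones, $\mathcal G_{\mathcal K}$ is the set of Gram matrices of vectors lying in a finite product of members of $\mathcal K$. It is a convex cone. The family $\{\mathbb R_+\}$ gives the completely positive cone $\mathcal{CP}$. The real positive semidefinite cones give the *completely positive semidefinite* cone $\mathcal{CPSD}$ (Laurent and Piovesan, 2015). We have $\mathcal{CP}\subseteq\mathcal{CPSD}\subseteq\mathcal{DNN}$, where $\mathcal{DNN}$ consists of the positive semidefinite matrices with non-negative entries.

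**Nonlocal games.** In a nonlocal game, two players receive a random pair of questions $(x,y)$ and return answers $(a,b)$, all from finite sets. We call $(x,y,a,b)$ *forbidden* if the questions have positive probability and the answers lose. We use the theorem $\mathsf{MIP}^*=\mathsf{RE}$ in the following form.

**Fact 1 (Ji et al., 2020).** *From a Turing machine one can compute a nonlocal game with these properties.*

1. *If the machine halts, there are finite-dimensional projections $P_x^a$ with $\sum_aP_x^a=I$ for every $x$, and $P_x^aP_y^b=0$ for every forbidden $(x,y,a,b)$.*
2. *Otherwise, players who make local measurements on a shared finite-dimensional quantum state win with probability at most $1/2$.*

The first item is the standard form of a perfect synchronous strategy (Paulsen et al., 2016). Doubling the dimension makes the projections real.

## 3 CPSD Formulation for Training Two-Layer Matrix ReLU Networks

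We first treat networks of finite but unrestricted size, and then turn to infinite width.

**Definition 4 (Conic network).** Let $K\subseteq E$ be self-dual. A two-layer network with weights $U_1,\dots,U_d,V_1,\dots,V_c\in E$ computes
$$\psi(x)_l=\Big\langle V_l,\ \mathrm{proj}_K\Big(\sum_{j=1}^d x_jU_j\Big)\Big\rangle,\qquad l=1,\dots,c.$$
For $K=\mathbb R^m_+$ this is the entrywise ReLU network with $m$ neurons. For the positive semidefinite cone in $\mathbb S^N$ we have $\mathrm{proj}_K(W)=W_+$, and we call $\psi$ a *matrix ReLU network*.

Put $\|U\|^2=\sum_j\|U_j\|^2$ and $\|V\|^2=\sum_l\|V_l\|^2$. Given $X\in\mathbb R^{n\times d}$, $Y\in\mathbb R^{n\times c}$ and $\gamma>0$, the training problem is
$$\mathrm{OPT}_{\mathcal K}=\inf_\psi\ \|\psi(X)-Y\|^2+\gamma\,w(\psi),\qquad w(\psi)=\tfrac12\big(\|U\|^2+\|V\|^2\big).\tag{Train}$$
The infimum runs over all finite products $K$ of members of $\mathcal K$. We write $\mathrm{OPT}_{\rm cp}$ for entrywise networks and $\mathrm{OPT}_{\rm mat}$ for matrix ReLU networks.

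The lifting of Prakhya et al. carries over directly. Let $p=2n+d+c$, and divide $\Lambda\in\mathbb S^p$ into blocks $\alpha,\beta,u,v$ of sizes $n,n,d,c$. Let $M=[-I\ \ I\ \ X\ \ 0]$.

**Proposition 1 (Convex formulation).** *For every family $\mathcal K$, the value $\mathrm{OPT}_{\mathcal K}$ equals*
$$\begin{aligned}\inf_{\Lambda\succeq0}\quad&\|\Lambda_{\alpha v}-Y\|^2+\tfrac\gamma2(\operatorname{tr}\Lambda_{uu}+\operatorname{tr}\Lambda_{vv})\\ \text{s.t.}\quad&\operatorname{tr}\Lambda_{\alpha\beta}+\operatorname{tr}(M\Lambda M^\top)=0,\qquad\begin{bmatrix}\Lambda_{\alpha\alpha}&\Lambda_{\alpha\beta}\\ \Lambda_{\beta\alpha}&\Lambda_{\beta\beta}\end{bmatrix}\in\mathcal G_{\mathcal K}.\end{aligned}\tag{Lift}$$
*For the family of all self-dual cones, $\mathcal G_{\mathcal K}=\mathcal{DNN}$.*

Passing from the entrywise to the matrix ReLU thus only replaces $\mathcal{CP}$ by $\mathcal{CPSD}$. Our main result shows that the resulting convex program cannot be solved even coarsely.

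**Theorem 1 (Uncomputability).** *Fix $C\ge1$ and $0\le\theta<1/4$. There is no algorithm that, given $X\in\mathbb Q^{n\times d}$ with $n\ge3$, scalar labels $y\in\mathbb Q^n$ and rational $\gamma>0$, returns a rational number $A$ with*
$$A\le\mathrm{OPT}_{\rm mat}\le C(\log n)^\theta A.$$

*Proof sketch.* Fact 1 gives linear equations in unknown projections that are either solvable or far from solvable. The difficulty is that network weights are unconstrained. We cannot require any of them to be a projection, to commute with another, or to be the identity.

We instead probe the network with triples of inputs whose preactivations are $B+\rho$, $B-\rho$ and $B$. The second difference of the activations is
$$\Delta(B,\rho)=(B+\rho)_++(B-\rho)_+-2B_+.\tag{1}$$
We prove a dimension-free inequality showing that $\Delta(B,\rho)$ can be large only if $\rho$ has mass on an approximate kernel of $B$. Taking $B=H$ and $B=H-\rho$ then tests whether $H$ acts like $\rho$ times a projection.

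Adding preactivations at very different scales nests their approximate kernels, so one hidden layer can run a whole tree of tests of depth $k$. If the equations are solvable, all the mass of $\rho$ reaches the leaves. Otherwise, each level either loses mass or uses up weight norm, and only an $O(\log^2k/k)$ fraction survives. Reading the leaves through one output costs a factor $O(\sqrt k)$ in squared norm. This leaves a gap of order $k^{1/4}/\log k$, with $\log n=O(k)$. The full proof is in Appendix B. ∎

**Corollary 1.** *Fix $C$ and $\theta$ as in Theorem 1.*

1. *The matrix size needed to come within a factor $C(\log n)^\theta$ of $\mathrm{OPT}_{\rm mat}$ has no computable upper bound.*
2. *No computable hierarchy of lower bounds comes within that factor on every dataset, even in the limit.*

**Corollary 2 (Dichotomy).** *Fix a nonempty family $\mathcal K$ of irreducible symmetric cones. If their ranks are bounded, then $n(2n+1)+p$ blocks suffice in (Train), and $\mathrm{OPT}_{\mathcal K}$ is exactly computable on rational data. Otherwise $\mathrm{OPT}_{\mathcal K}=\mathrm{OPT}_{\rm mat}$, and Theorem 1 applies.*

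### 3.1 The Infinite Width Regime

For entrywise networks, a width depending only on $n,d,c$ attains the optimum. This fails for the matrix ReLU already at a small fixed size.

**Proposition 2 (No critical width).** *There are real data with $n=20$, $d=c=5$ and $\gamma=2$ on which no matrix ReLU network attains $\mathrm{OPT}_{\rm mat}$.*

An infinite-width entrywise network is an integral over a probability space. Its matrix counterpart is an integral over a noncommutative probability space.

**Definition 5 (Infinite-width network).** Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. An infinite-width network has self-adjoint weights in $\mathcal M$, uses the norm $\|W\|^2=\tau(W^2)$, and computes $\psi(x)_l=\tau\big(V_l(\sum_jx_jU_j)_+\big)$. We write $\mathrm{OPT}_\infty$ for the infimum of (Train) over all such networks.

The choice $\mathcal M=L^\infty(\nu)$ gives the usual integral networks with bounded weights, whose optimum is $\mathrm{OPT}_{\rm cp}$ (Prakhya et al., 2025, Theorem 2). Without commutativity, finite networks need not even approach the infinite-width optimum.

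**Theorem 2.** *For every $C\ge1$ and $0\le\theta<1/4$, there are rational data with scalar labels such that $\mathrm{OPT}_{\rm mat}>C(\log n)^\theta\,\mathrm{OPT}_\infty$.*

Both results are proved in Appendix D.

## 4 SDP Relaxation for Training Two-Layer Matrix ReLU Networks

The relaxation SDP-NN of Prakhya et al. is (Lift) with the cone $\mathcal{DNN}$. By Proposition 1, its value $\mathrm{OPT}_{\rm sdp}$ is the exact optimum when the self-dual cone is learned together with the weights. In particular,
$$\mathrm{OPT}_{\rm sdp}\le\mathrm{OPT}_{\rm mat}\le\mathrm{OPT}_{\rm cp}.$$
On binary inputs, the first gap is always small and the second can be very large. Let $\Omega_d=\{1\}\times\{\pm1\}^{d-1}$, where the constant coordinate supplies a bias.

**Theorem 3 (Binary inputs).** *There is an absolute constant $C$ such that the following hold.*

1. *If the rows of $X$ lie in $\Omega_d$, then $\mathrm{OPT}_{\rm mat}\le Cd^3\,\mathrm{OPT}_{\rm sdp}$ for all $c$, $Y$ and $\gamma$.*
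2. *If the rows of $X$ are the $n=2^{d-1}$ points of $\Omega_d$ and $\gamma=1$, then some labels $y\in\{\pm1\}^n$ give $\mathrm{OPT}_{\rm mat}\le16d^2$ and $\mathrm{OPT}_{\rm cp}\ge\frac14\sqrt{n/d}$.*

**Remark 1.** The proof, in Appendix E, shows that every function $\Omega_d\to[-1,1]$ is a matrix ReLU network with $w(\psi)\le16d^2$. Hence the weight norm alone cannot give these networks a uniform generalization bound with polynomial sample complexity.

## 5 Related Works

**Convex optimization for neural network training.** Bach (2017) studied the infinite-dimensional convex problem and its relaxations. Pilanci and Ergen (2020) and Sahiner et al. (2021) obtained finite programs by enumerating activation patterns. Our starting point is the pattern-free lifting of Prakhya et al. (2025), and Proposition 1 follows their argument. Prakhya and Yurtsever (2026) give completely positive liftings for linear networks. Li et al. (2023) proposed Lorentz cone projections as activations, which fall on the computable side of Corollary 2.

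**Complexity of training.** Wang and Pilanci (2023) proved that weight-decay training of wide entrywise networks is NP-hard to approximate within $\sqrt{84/83}$. Training a prescribed architecture can be $\exists\mathbb R$-complete (Abrahamsen et al., 2021). These problems are decidable. Known impossibility results include exact fitting with sinusoidal activations (Hankala et al., 2024) and computing networks from inexact data (Colbrook et al., 2022). In Theorem 1 the data are exact, the problem is convex, and only a rough estimate of its value is requested.

**Other related works.** Laurent and Piovesan (2015) and Sikora and Varvitsiotis (2017) connected $\mathcal{CPSD}$ to quantum correlations. Slofstra (2019) proved that the set of these correlations is not closed. Proposition 2 borrows the five-projection idea from the proof of Dykema et al. (2019). Ji et al. (2020) supply the undecidable problem behind Theorem 1, and Mančinska et al. (2025) give a gap-preserving reduction to independent set games. Those results concern operators that are assumed to be measurements. Our contribution is to extract measurements from unconstrained weights, and to amplify the gap within one hidden layer.

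The partition systems of Appendix B also appear in Fritz (2021), and our tree is modeled on gap amplification by lexicographic graph products. Deducing a separation from undecidability, as in Theorem 2, follows Fritz et al. (2014) and Ji et al. (2020). Theorem 3 combines the idea behind Potechin's (2017) amortized branching programs with a clock construction in the style of Feynman (1986).

## 6 Conclusions and Future Directions

An exact, finite-dimensional convex formulation does not imply that a training problem can be solved, estimated, or realized at finite width. Among symmetric-cone activations, computability is decided by the rank of the blocks.

**Limitations.** Our hardness results concern the matrix ReLU, and entrywise training remains decidable. The hard datasets have large input dimension and widely varying scales. Theorem 3 uses matrices of doubly exponential size in $d$, so it does not give a practical rounding method.

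**Future work.** We do not know whether some polylogarithmic ratio is computable on all datasets, as it is on the full Boolean cube. It is also open whether Theorem 1 holds in a fixed input dimension.

## References

- M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is ∃ℝ-complete. *NeurIPS*, 2021.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- G. Barker, J. Foran. Self-dual cones in Euclidean spaces. *Linear Algebra Appl.*, 1976.
- M. Colbrook, V. Antun, A. Hansen. The difficulty of computing stable and accurate neural networks. *PNAS*, 2022.
- P. Cook, D. Jammooa, M. Hjorth-Jensen, D. D. Lee, D. Lee. Parametric matrix models. arXiv:2401.11694, 2024.
- K. Dykema, V. Paulsen, J. Prakash. Non-closure of the set of quantum correlations via graphs. *Comm. Math. Phys.*, 2019.
- J. Faraut, A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.
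- R. Feynman. Quantum mechanical computers. *Found. Phys.*, 1986.
- T. Fritz. Quantum logic is undecidable. *Arch. Math. Logic*, 2021.
- T. Fritz, T. Netzer, A. Thom. Can you compute the operator norm? *Proc. AMS*, 2014.
- T. Hankala, M. Hannula, J. Kontinen, J. Virtema. Complexity of neural network training and ETR: extensions with effectively continuous functions. *AAAI*, 2024.
- Z. Huang, L. Van Gool. A Riemannian network for SPD matrix learning. *AAAI*, 2017.
- Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\*=RE. arXiv:2001.04383, 2020.
- S. Kruglyak, V. Rabanovich, Yu. Samoilenko. On sums of projections. *Funct. Anal. Appl.*, 2002.
- M. Laurent, T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM J. Optim.*, 2015.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- J. Li et al. Generalized activation via multivariate projection. arXiv:2309.17194, 2023.
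- L. Mančinska, P. Spaas, T. Spirig. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253, 2025.
- V. Paulsen, S. Severini, D. Stahlke, I. Todorov, A. Winter. Estimating quantum chromatic numbers. *J. Funct. Anal.*, 2016.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- A. Potechin. A note on amortized branching program complexity. *CCC*, 2017.
- K. Prakhya, T. Birdal, A. Yurtsever. Convex formulations for training two-layer ReLU neural networks. *ICLR*, 2025. arXiv:2410.22311.
- K. Prakhya, A. Yurtsever. Exact convex reformulations of linear neural networks via completely positive lifting. arXiv:2605.17692, 2026.
- A. Sahiner, T. Ergen, J. Pauly, M. Pilanci. Vector-output ReLU neural network problems are copositive programs. *ICLR*, 2021.
- A. Shtoff. The spectral neuron. arXiv:2608.08003, 2026.
- J. Sikora, A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. *Math. Program.*, 2017.
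- W. Slofstra. The set of quantum correlations is not closed. *Forum Math. Pi*, 2019.
- Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.

# Appendix

## A Proof of Proposition 1

Given a network, write $\sum_jX_{ij}U_j=a_i-b_i$ as in Definition 1. The Gram matrix of the vectors $a_i,b_i,U_j,V_l$ is feasible for (Lift) and has the same objective value.

Conversely, write a feasible $\Lambda$ as the Gram matrix of vectors $\alpha_i,\beta_i,u_j,v_l\in\mathbb R^p$. Its leading block is also the Gram matrix of some $a_i,b_i$ in a product cone $K\subseteq E$. So $\alpha_i\mapsto a_i$, $\beta_i\mapsto b_i$ defines a linear isometry on their span. After appending $p$ more blocks to $K$, this isometry extends to all of $\mathbb R^p$. Let $U_j,V_l$ be the images of $u_j,v_l$. The equality constraint becomes
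$$\sum_i\langle a_i,b_i\rangle+\sum_i\Big\|\sum_jX_{ij}U_j-a_i+b_i\Big\|^2=0.$$
All terms are non-negative, so all vanish. Hence $a_i=\mathrm{proj}_K(\sum_jX_{ij}U_j)$, and the network has the objective value of $\Lambda$.

Every Gram cone lies in $\mathcal{DNN}$. For the converse we use an observation of Barker and Foran (1976). The Gram vectors of a matrix in $\mathcal{DNN}$ have pairwise non-negative inner products. By Zorn's lemma they lie in a maximal set $K$ with this property. Any vector having non-negative inner product with all of $K$ could be added to $K$, so $K$ is self-dual. ∎

## B Proof of Theorem 1

### B.1 Partition systems

A *partition system* is a family $\mathcal E$ of subsets of $[q]=\{1,\dots,q\}$. For projections $Q_1,\dots,Q_q$, put $D_e=\sum_{v\in e}Q_v-I$. They form a *solution* if $D_e=0$ for all $e\in\mathcal E$. The system is *$\varepsilon_0$-infeasible* if
$$\sum_v\|\sigma Q_v-Q_v\sigma\|^2+\sum_e\|D_e\sigma\|^2\ge\varepsilon_0\|\sigma\|^2\tag{2}$$
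for every $N$, every $\sigma\in\mathbb S^N$ and all projections $Q_v\in\mathbb S^N$.

**Lemma 1.** *From a Turing machine one can compute a partition system and a rational $\varepsilon_0>0$ such that the system has a real matrix solution if the machine halts, and is $\varepsilon_0$-infeasible otherwise.*

*Proof.* Take the game of Fact 1, and let $f$ be its number of forbidden tuples. Introduce one variable for each player, question and answer. For each player and question, the corresponding variables form a set in $\mathcal E$. For each forbidden tuple, with variables $v$ and $v'$, add a new variable $v''$ and the set $\{v,v',v''\}$. If the machine halts, the projections of Fact 1 give a solution with $Q_{v''}=I-Q_v-Q_{v'}$.

Suppose the machine does not halt. Let $\|\sigma\|=1$, and suppose every norm on the left of (2) is at most $\varepsilon\le1$. We build a strategy on the state $\mathrm{vec}(\sigma)$. On this state, real measurement operators $F,F'$ have joint probability $\operatorname{tr}(\sigma F\sigma F')$.

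For the set $e$ of a question, let $T=\sum_{v\in e}Q_v$, $R=\max(T,1)^{-1/2}$ and $F_v=RQ_vR$. The $F_v$ and the extra outcome $(I-T)_+$ form a measurement. The extra outcome has probability at most $\|D_e\sigma\|\le\varepsilon$, and on it the player answers arbitrarily. Since $(I-R)^2\preceq(I-T)^2$, we have $\|(I-R)\sigma\|\le\varepsilon$. Therefore
$$\|(F_v-Q_v)\sigma\|\le\|RQ_v(R-I)\sigma\|+\|(R-I)\sigma Q_v\|+\|Q_v\sigma-\sigma Q_v\|\le3\varepsilon.$$
For the set $e=\{v,v',v''\}$ of a forbidden tuple, $Q_{v'}\preceq I-Q_v+D_e$. Hence
$$\operatorname{tr}(\sigma F_v\sigma F_{v'})\le6\varepsilon+\operatorname{tr}(\sigma Q_v\sigma Q_{v'})\le6\varepsilon+\|Q_v\sigma(I-Q_v)\|^2+\varepsilon\le8\varepsilon.$$
The players lose with probability at most $(2+8f)\varepsilon$, which must be at least $1/2$. So (2) holds with $\varepsilon_0=(4+16f)^{-2}$. ∎

The normalized traces of a solution solve the scalar equations $\sum_{v\in e}h_v=1$. If these equations are inconsistent, we know that the machine does not halt. We therefore assume they have a solution $h\in\mathbb Q^q$, and fix one.

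In the rest of Appendix B, constants in $O(\cdot)$ and $\Omega(\cdot)$ are computable from $\mathcal E$, $q$, $h$ and $\varepsilon_0$. They depend on nothing else, and in particular not on the matrix size.

### B.2 Second differences detect approximate kernels

We begin with a stable form of the complementarity condition in Definition 1.

**Lemma 2.** *Let $A_1,A_2\succeq0$ and $W=A_1-A_2$, and let $P$ project onto the range of $W_+$. Then $\|W_+-A_1\|$, $\|(I-P)A_1\|$ and $\|PA_2\|$ are all at most $\langle A_1,A_2\rangle^{1/2}$.*

*Proof.* Put $Z=W_+-A_1=W_--A_2$. Then
$$\|Z\|^2=\langle W_+-A_1,W_--A_2\rangle=\langle A_1,A_2\rangle-\langle W_+,A_2\rangle-\langle A_1,W_-\rangle\le\langle A_1,A_2\rangle.$$
Moreover, $(I-P)Z=-(I-P)A_1$ and $PZ=-PA_2$. ∎

**Lemma 3.** *Let $B,\rho\in\mathbb S^N$ with $\|\rho\|\le1$, and let $0<\eta\le1$. There is a projection $P$ with*
$$\|BP\|\le\eta^{-2}\qquad\text{and}\qquad\|\Delta(B,\rho)\|^2\le2\|P\rho P\|^2+80\eta.$$

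*Proof.* Let $\rho_0$ be the point nearest to $\rho$ in the compact convex set
$$\big\{\,|B|T+T|B|\ :\ T\in\mathbb S^N,\ \|T\|_{\rm op}\le\eta\,\big\},$$
and let $Z=\rho-\rho_0$. Testing the optimality condition with $T=\eta\operatorname{sign}(Z)$ gives
$$\langle Z,\rho_0\rangle\ge2\eta\,\langle|B|,|Z|\rangle\ge0.$$
Since $\|Z\|^2+2\langle Z,\rho_0\rangle+\|\rho_0\|^2\le1$, it follows that $\|\rho_0\|\le1$ and $\langle|B|,|Z|\rangle\le1/\eta$.

*The residual $Z$.* Apply Lemma 2 to $A_1=|Z|$ and $A_2=\eta^3|B|$. It gives a projection $P$ with $\|(I-P)Z\|\le\eta$ and $\|BP\|\le\eta^{-2}$. Then $\|Z-PZP\|\le2\eta$, so
$$\|Z\|^2\le\langle Z,\rho\rangle\le\|Z\|\,\|P\rho P\|+2\eta.$$
Thus $\|Z\|^2\le\|P\rho P\|^2+4\eta$.

*The part $\rho_0$.* Write $\rho_0=|B|T+T|B|$ with $\|T\|_{\rm op}\le\eta$. In the identity $\|\rho_0\|^2=2\|BT\|^2+2\operatorname{tr}(|B|T|B|T)$ both terms are non-negative, so $\|B_\pm T\|\le\|BT\|\le1$. Now take
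$$A_1=(I+T)B_+(I+T),\qquad A_2=(I-T)B_-(I-T).$$
Then $A_1-A_2=B+\rho_0+TBT$. Because $B_+B_-=0$,
$$\langle A_1,A_2\rangle=\operatorname{tr}(B_+T^2B_-T^2)\le\eta^2.$$
Both $\|TBT\|$ and $\|TB_+T\|$ are at most $\eta$, and $W\mapsto W_+$ is 1-Lipschitz. Lemma 2 therefore gives
$$\|(B+\rho_0)_+-B_+-(TB_++B_+T)\|\le3\eta.$$
The same estimate holds for $-T$ and $-\rho_0$. In the sum of the two expressions the linear terms cancel, so $\|\Delta(B,\rho_0)\|\le6\eta$.

Finally, $\Delta(B,\rho)=\frac12(|B+\rho|+|B-\rho|)-|B|$ is 1-Lipschitz in $\rho$, since $|W|=2W_+-W$ is the reflection in a closed convex set. Hence $\|\Delta(B,\rho)\|\le\|Z\|+6\eta$, and squaring proves the claim. ∎

### B.3 One round of tests

Let $\mathcal I=\{\star\}\cup([q]\times\{0,1\})$. The letter $(v,t)$ stands for the event that variable $v$ has value $t$, and $\star$ stands for an empty test. For an infeasible system, the next lemma shows that a round of tests loses mass unless its weights are large.

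**Lemma 4.** *Suppose the system is $\varepsilon_0$-infeasible. Let $0<\eta\le1$, and let $B,\rho,H_1,\dots,H_q\in\mathbb S^N$ satisfy*
$$\|\rho\|\le1,\qquad\|H_v-h_v\rho\|\le u,\qquad\sum_{v\in e}H_v=\rho\quad(e\in\mathcal E).$$
*Put $C_\star=0$ and $C_{(v,t)}=H_v-t\rho$. Let $P$ and $K_i$, $i\in\mathcal I$, be projections with*
$$\|(B+C_i)K_i\|\le\eta,\qquad\|(I-P)K_i\|_{\rm op}\le\frac{\eta}{1+u}.$$
*Then there is a computable $c_0\in(0,1]$, depending only on the system, $h$ and $\varepsilon_0$, such that for every $s\ge1$,*
$$\sum_{i\in\mathcal I}\|K_i\rho K_i\|^2\le(q+1)\Big(1-\frac{c_0}s\Big)\|P\rho P\|^2+\frac{u^2}{s^2}+O(\eta).$$

*Proof.* Put $\sigma=P\rho P$, $a=\|\sigma\|\le1$ and $\tilde H_v=PH_vP$. Then $\|\tilde H_v\|=O(a+u)$ and $\sum_{v\in e}\tilde H_v=\sigma$. For $W\in\{\rho,H_v\}$, replacing $W$ by $PWP$ changes $K_iWK_j$ by $O(\eta)$ in Frobenius norm.

Write $K=K_\star$, $Q_v=K_{(v,1)}$, $R_v=K_{(v,0)}$ and $T_v=Q_v+R_v$. Subtracting $K_i(B+C_i)K_j$ from $K_i(B+C_j)K_j$ eliminates $B$ and gives $\|K_i(C_j-C_i)K_j\|\le2\eta$. Consequently,
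$$\|R_v\sigma Q_v\|=O(\eta),\qquad\|K\tilde H_vT_v-K\sigma Q_v\|=O(\eta).\tag{3}$$

*The lost mass.* Define
$$\delta^2=\|(I-K)\sigma\|^2+\sum_v\|(I-T_v)\sigma\|^2.$$
The difference $S_v=Q_v-R_v$ of two projections satisfies $S_v^2+(I-T_v)^2=I$. Therefore
$$\|Q_v\sigma Q_v\|^2+\|R_v\sigma R_v\|^2-2\|R_v\sigma Q_v\|^2=\operatorname{tr}(\sigma S_v\sigma S_v)\le\|S_v\sigma\|^2=a^2-\|(I-T_v)\sigma\|^2.$$
Also $\|K\sigma K\|^2\le a^2-\|(I-K)\sigma\|^2$. Summing and using (3),
$$\sum_i\|K_i\rho K_i\|^2\le(q+1)a^2-\delta^2+O(\eta).\tag{4}$$

*A lower bound on $\delta$.* Since $Q_v\sigma(I-Q_v)=Q_v\sigma(I-T_v)+Q_v\sigma R_v$, we have
$$\|\sigma Q_v-Q_v\sigma\|=O(\delta+\eta).\tag{5}$$
Let $\xi=(a+u)\delta+\eta$. By the inequality $\|FG\|_1\le\|F\|\|G\|$, consecutive matrices in the list
$$K\tilde H_v\sigma,\qquad K\tilde H_vT_v\sigma,\qquad K\sigma Q_v\sigma,\qquad\sigma Q_v\sigma,\qquad Q_v\sigma^2$$
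differ by $O(\xi)$ in trace norm. The four steps use the definition of $\delta$, then (3), then the definition of $\delta$ again, and then (5).

Now sum over $v\in e$. The first matrices sum to $K\sigma^2$, and $\|K\sigma^2-\sigma^2\|_1\le a\delta$. Hence $\|D_e\sigma^2\|_1=O(\xi)$, and
$$\|D_e\sigma\|^2\le\|D_e\|_{\rm op}\|D_e\sigma^2\|_1=O(\xi).$$
Inserting this and (5) into (2) gives $a^2=O(\delta^2+a\delta+u\delta+\eta)$. Absorb the term $a\delta$ by the AM–GM inequality, and use $u\delta\le s\delta^2+u^2/s$. For a computable $C_1\ge1$ we obtain
$$a^2\le C_1\big(2s\delta^2+u^2/s+\eta\big).$$
So $\delta^2\ge a^2/(2C_1s)-u^2/s^2-\eta$, and (4) proves the lemma. ∎

### B.4 The inputs

Fix a depth $k\ge2$ and define the parameters
$$\lambda_j=\Big\lceil\sqrt{k(q+1)^j}\,\Big\rceil,\qquad\eta=\frac1{k2^k},\qquad m=\lambda_k+1+\max_v|h_v|,\qquad\kappa=\frac{4(2q+1)m^2}{\eta^3}.$$
Let $\Gamma\in\mathbb Q^{q\times q}$ be the projection onto $\{g:\sum_{v\in e}g_v=0\ \forall e\in\mathcal E\}$.

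The nodes of our tree are the words $\pi$ over $\mathcal I$ of length $|\pi|\le k$. The leaves are the words of length $k$. We name each input coordinate by its first-layer weight. There is one weight $\rho$, there are $q$ weights $U_{\pi,v}$ for each inner node, and there is one weight $U_\pi$ for each leaf. Define rational linear forms in these weights by
$$H_{\pi,v}=h_v\rho+\lambda_{|\pi|}\sum_{v'}\Gamma_{vv'}U_{\pi,v'},\qquad C_{\pi,\star}=0,\qquad C_{\pi,(v,t)}=H_{\pi,v}-t\rho,$$
$$B_\emptyset=0,\qquad B_{\pi i}=\kappa B_\pi+C_{\pi,i},\qquad L_\pi=\kappa B_\pi+\lambda_kU_\pi\quad(|\pi|=k).$$
Note that $\sum_{v\in e}H_{\pi,v}=\rho$ for every choice of weights.

For each leaf, the data matrix $X$ has three rows: the coefficient vectors of $L_\pi+\rho$, $L_\pi-\rho$ and $L_\pi$. Thus $n=3(2q+1)^k$. We write $G_\pi=\Delta(L_\pi,\rho)$.

**Lemma 5 (Soundness).** *Suppose the system is $\varepsilon_0$-infeasible and $c_0k\ge\log k$. Then first-layer weights of any matrix size satisfy*
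$$\sum_{|\pi|=k}\|G_\pi\|^2=O\Big((q+1)^k\,\frac{\log^2k}{k}\Big)\,\|U\|^2.$$

*Proof.* By homogeneity, assume $\|U\|=1$. Put $u_\pi=\lambda_{|\pi|}(\sum_v\|U_{\pi,v}\|^2)^{1/2}$. Then $\|H_{\pi,v}-h_v\rho\|\le u_\pi\le m$ and $\|C_{\pi,i}\|\le m$. Define the mass at a node by
$$\Phi(\pi)=\max\big\{\|P\rho P\|^2:\ P\text{ a projection},\ \|B_\pi P\|\le\eta\big\}.$$

*Leaves.* Lemma 3, applied to $L_\pi$, gives a projection $P$ with $\|B_\pi P\|\le(\eta^{-2}+m)/\kappa\le\eta$. Hence
$$\|G_\pi\|^2\le2\Phi(\pi)+80\eta.\tag{6}$$

*Inner nodes.* Let $K_i$ attain $\Phi(\pi i)$. From $\|(\kappa B_\pi+C_{\pi,i})K_i\|\le\eta$ we get $\|B_\pi K_i\|\le2m/\kappa$. Put $\zeta=\eta/(2m)$, and let $P$ be the spectral projection of $\sum_iK_i$ onto the eigenvalues that are at least $\zeta^2$. Then $(I-P)K_i(I-P)\preceq\zeta^2I$, so
$$\|(I-P)K_i\|_{\rm op}\le\zeta\le\frac\eta{1+u_\pi}.$$
Also $P\preceq\zeta^{-2}\sum_iK_i$, so
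$$\|B_\pi P\|^2\le\zeta^{-2}\sum_i\|B_\pi K_i\|^2\le\frac{16(2q+1)m^4}{\kappa^2\eta^2}\le\eta^2.$$
Thus $\|P\rho P\|^2\le\Phi(\pi)$. Lemma 4 with $B=\kappa B_\pi$ now gives
$$\sum_i\Phi(\pi i)\le(q+1)(1-c_0/s)\,\Phi(\pi)+u_\pi^2/s^2+O(\eta).$$

*Summing over the tree.* Let $\phi_j=(q+1)^{-j}\sum_{|\pi|=j}\Phi(\pi)$, so that $\phi_0\le1$. Level $j$ has at most $2^j(q+1)^j$ nodes, and $\lambda_j^2\le4k(q+1)^j$. Therefore
$$\phi_{j+1}\le\Big(1-\frac{c_0}s\Big)\phi_j+\frac{4k}{s^2}\sum_{|\pi|=j}\sum_v\|U_{\pi,v}\|^2+O(2^j\eta).$$
The squared weights of all levels sum to at most 1, so
$$\phi_k\le e^{-c_0k/s}+4k/s^2+O(2^k\eta).$$
The choice $s=c_0k/\log k$ gives $\phi_k=O(\log^2k/k)$. Summing (6) over the leaves completes the proof. ∎

For use in Theorem 2, we state the converse for finite factors as well. A finite factor is a tracial von Neumann algebra with trivial center. As with matrices, tensor products of finite factors are finite factors. Also, projections $J,\Pi$ with $\tau(J)\le\tau(\Pi)$ admit a partial isometry $R$ with $R^*R=J$ and $RR^*\preceq\Pi$.

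**Lemma 6 (Completeness).** *Suppose the system has a solution in real matrices. Then there are a nonempty set $\mathcal S$ of leaves and matrix weights $U\ne0$ with*
$$\Big\|\sum_{\pi\in\mathcal S}G_\pi\Big\|^2=\Omega\Big(\frac{|\mathcal S|\,(q+1)^k}{\sqrt k}\Big)\,\|U\|^2.$$
*If it has a solution in a finite factor, the same holds with infinite-width weights.*

*Proof.* The claim is unchanged when the trace is rescaled. Let $\mathcal A$ be the $k$-th tensor power of the full matrix algebra or factor containing the solution, with normalized trace $\tau$.

*Inner weights.* Put $E_\star=I$, $E_{(v,1)}=Q_v$ and $E_{(v,0)}=I-Q_v$. For $\pi=i_1\cdots i_j$, let
$$\Pi_\pi=E_{i_1}\otimes\dots\otimes E_{i_j}\otimes I\otimes\dots\otimes I.$$
Since $\sum_iE_i=(q+1)I$, we have $\sum_{|\pi|=j}\tau(\Pi_\pi)=(q+1)^j$. Let $Q_v^{(j)}$ denote $Q_v$ acting on tensor factor $j$. Set
$$\rho=I,\qquad U_{\pi,v}=\lambda_j^{-1}\,\Pi_\pi\big(Q_v^{(j+1)}-h_vI\big)\quad(|\pi|=j<k).$$
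The tuple $(Q_v-h_vI)_v$ solves the homogeneous equations, so $\Gamma$ fixes it. Hence $H_{\pi,v}\Pi_\pi=Q_v^{(j+1)}\Pi_\pi$, which gives $C_{\pi,i}\Pi_{\pi i}=0$. By induction, $B_\pi\Pi_\pi=0$ at every node. The weights on each level have total squared norm $O(1/k)$.

*Leaves of comparable trace.* Draw a leaf with probability $\tau(\Pi_\pi)/(q+1)^k$. Its letters are independent, and letter $i$ has probability $p_i/(q+1)$, where $p_i$ is the normalized trace of $E_i$. Since $t\log^2t\le1$ on $(0,1]$, the variable $\log\tau(\Pi_\pi)=\sum_j\log p_{i_j}$ has variance at most $2k$.

By Chebyshev's inequality, it lies in an interval of length $4\sqrt k$ with probability at least $1/2$. So some interval of length 1 has probability at least $1/(10\sqrt k)$. Let $\mathcal S$ be the corresponding set of leaves, and let $r=\min_{\pi\in\mathcal S}\tau(\Pi_\pi)>0$. These leaves all have $\tau(\Pi_\pi)\le3r$, so
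$$\frac{(q+1)^k}{30\sqrt k}\le|\mathcal S|\,r\le(q+1)^k.\tag{7}$$

*Leaf weights.* Choose a projection $J\in\mathcal A$ of trace $r$. For each $\pi\in\mathcal S$, choose $R_\pi$ with $R_\pi^*R_\pi=J$ and $R_\pi R_\pi^*\preceq\Pi_\pi$. Pass to $2\times2$ matrices over $\mathcal A$, with trace $\operatorname{tr}\otimes\tau$, and put all previous weights in the upper left corner. Set $U_\pi=0$ for leaves outside $\mathcal S$, and
$$U_\pi=\lambda_k^{-1}\begin{bmatrix}R_\pi R_\pi^*&R_\pi\\R_\pi^*&J\end{bmatrix}\qquad(\pi\in\mathcal S).$$
These weights have total squared norm $4|\mathcal S|r/\lambda_k^2\le4/k$. Thus $\|U\|^2=O(1)$.

Fix $\pi\in\mathcal S$. Since $B_\pi R_\pi=0$, the projection $\operatorname{diag}(R_\pi R_\pi^*,J)$ commutes with $L_\pi$ and $\rho$. Identify the two halves of its range through $R_\pi$. There, $L_\pi$ and $\rho$ act as the scalar matrices
$$\begin{bmatrix}1&1\\1&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
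For this pair, the lower right entry of (1) is
$$1+\frac{3+\sqrt5}{2\sqrt5}-2>\frac16.$$
So every $G_\pi$ with $\pi\in\mathcal S$ compresses to this same multiple of $\operatorname{diag}(0,J)$. Hence $\|\sum_{\pi\in\mathcal S}G_\pi\|^2\ge|\mathcal S|^2r/36$, and (7) proves the claim. ∎

### B.5 The labels

**Lemma 7.** *Let $X$, $z\ne0$ and $g\ge1$ be rational, and put $\gamma=2/\|z\|^2$. One can compute a finite set $\mathcal Y\subset\mathbb Q^n$ with these properties.*

1. *If all matrix ReLU networks satisfy $\langle z,\psi(X)\rangle\le w(\psi)$, then $\mathrm{OPT}_{\rm mat}\ge\gamma/2$ for every $y\in\mathcal Y$.*
2. *If a finite or infinite-width network satisfies $\langle z,\psi(X)\rangle\ge g\,w(\psi)>0$, then a rescaling of it has objective value at most $3\gamma/g$ for some $y\in\mathcal Y$.*

*Proof.* Take a finite rational net of the ball of radius $2\|X\|$, with covering radius at most $\min(1/\|z\|,\sqrt{\gamma/g})$. Let $\mathcal Y$ consist of its points with $\langle z,y\rangle\ge1$.

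In the first case, a network with $\|\psi(X)-y\|=t$ has $w(\psi)\ge1-\|z\|t$. Its objective value is at least $t^2+\gamma(1-\|z\|t)\ge\gamma/2$.

In the second case, scale all weights so that $\langle z,\psi(X)\rangle=2$. Then $w(\psi)\le2/g$ and $\|\psi(X)\|\le\|X\|\,w(\psi)\le2\|X\|$. The nearest net point lies in $\mathcal Y$ and gives objective value at most $\gamma/g+2\gamma/g$. ∎

*Proof of Theorem 1.* Given a machine, form the system of Lemma 1 and the inputs of Section B.4. For a nonempty set $\mathcal S$ of leaves, put $G_{\mathcal S}=\sum_{\pi\in\mathcal S}G_\pi$. By Cauchy–Schwarz, $\|G_{\mathcal S}\|^2\le|\mathcal S|\sum_\pi\|G_\pi\|^2$.

For all $k$ beyond a computable threshold, Lemmas 5 and 6 therefore let us compute positive rationals $b_{\mathcal S}$ and a rational $g\ge1$, with $g=\Omega(k^{1/4}/\log k)$, such that:

- if the system is $\varepsilon_0$-infeasible, then $\|G_{\mathcal S}\|\le b_{\mathcal S}\|U\|$ for all $\mathcal S$ and all matrix weights;
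- if the system has a solution, then $\|G_{\mathcal S}\|\ge g\,b_{\mathcal S}\|U\|$ for some $\mathcal S$ and some $U\ne0$.

Let $z_{\mathcal S}\in\mathbb Q^n$ have entries $(1,1,-2)/b_{\mathcal S}$ on the three rows of each leaf in $\mathcal S$, and zeros elsewhere. Then
$$\langle z_{\mathcal S},\psi(X)\rangle=\langle V,G_{\mathcal S}\rangle/b_{\mathcal S}.$$
In the first case, this is at most $\|U\|\|V\|\le w(\psi)$. In the second case, the choice $V=\|U\|\,G_{\mathcal S}/\|G_{\mathcal S}\|$ makes it at least $g\,w(\psi)$.

Apply Lemma 7 to every $z_{\mathcal S}$. We obtain a computable finite list of instances $(X,y,\gamma)$ such that
$$\begin{cases}\mathrm{OPT}_{\rm mat}\ge\gamma/2\ \text{ on every instance}&\text{if the machine does not halt,}\\ \mathrm{OPT}_{\rm mat}\le3\gamma/g\ \text{ on some instance}&\text{if it halts.}\end{cases}$$
Increasing $C$ and $\theta$ slightly, we may assume they are rational. Since $\log n=O(k)$ and $\theta<1/4$, we can compute $k$ with $g>6C(\log n)^\theta$. An algorithm as in the theorem then returns $A\le3\gamma/g$ on some instance of the list if and only if the machine halts. This would decide the halting problem. ∎

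## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* At a fixed matrix size, (Train) is semialgebraic by Definition 1, so quantifier elimination computes its value. A computable size bound would thus give an approximation algorithm, contradicting Theorem 1.

The fixed-size values decrease to $\mathrm{OPT}_{\rm mat}$, which is positive unless $y=0$. Given a hierarchy as in the second claim, compute its bounds and the fixed-size values in parallel. Stop when an upper and a lower bound are within a factor $2C(\log n)^\theta$. This procedure terminates, again contradicting Theorem 1. ∎

*Proof of Corollary 2.* Suppose the ranks are unbounded. Then $\mathcal K$ contains real, complex or quaternionic positive semidefinite cones of arbitrarily large order $N$. Up to scaling, each contains the real cone of order $N$ and embeds isometrically in the real cone of order $4N$. The smaller matrix cones in $\mathcal K$ embed in the same way. Lorentz cones also embed isometrically in real positive semidefinite cones, up to scaling, through $(t,x)\mapsto tI+\sum_jx_j\Sigma_j$ with anticommuting symmetric involutions $\Sigma_j$. If $\mathcal K$ omits the exceptional cone, it follows that $\mathcal G_{\mathcal K}=\mathcal{CPSD}$, and Proposition 1 gives $\mathrm{OPT}_{\mathcal K}=\mathrm{OPT}_{\rm mat}$.

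The exceptional cone has no Jordan embedding into matrices, so this argument does not cover it. **The second assertion of Corollary 2 is therefore claimed as an equality of values only for families that omit the exceptional cone.** The conclusion of Theorem 1, and hence the computability dichotomy, holds with that cone included, by the following constant-factor comparison.

Let $E$ be the 27-dimensional exceptional Jordan algebra with its trace inner product. For $a\in E$, let $\mathcal L(a)\in\mathbb S^{27}$ be Jordan multiplication by $a$. This map is linear, and $\|\mathcal L(a)\|\le\sqrt{27}\,\|a\|$. If $e$ is the unit, then $\mathcal L(a)^je=a^j$ for all $j$. Polynomial interpolation on the spectrum gives $\mathcal L(a)_+e=a_+$, the projection of $a$ onto the cone. Thus
$$\langle v,a_+\rangle=\big\langle\tfrac12(ve^\top+ev^\top),\ \mathcal L(a)_+\big\rangle.$$
Since $\|e\|=\sqrt3$, each exceptional block can be replaced, after rebalancing the two layers, by a matrix block with the same outputs and at most 9 times the penalty. So $\mathrm{OPT}_{\mathcal K}\le\mathrm{OPT}_{\rm mat}\le9\,\mathrm{OPT}_{\mathcal K}$, and Theorem 1 applies to $\mathrm{OPT}_{\mathcal K}$.

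Now suppose the ranks are bounded. Then $\mathcal K$ has finitely many isometry types apart from Lorentz cones. Any $2n$ vectors in a Lorentz cone span, together with its axis, at most $2n+1$ dimensions. If $\mathcal K$ has Lorentz cones of unbounded dimension, we may therefore replace them all by the one of dimension $2n+1$ without changing the Gram cone of order $2n$.

By Carathéodory's theorem, each element of that Gram cone is a sum of at most $n(2n+1)$ Gram matrices from single blocks. Appendix A adds $p$ further blocks. This proves the width bound and gives a computable semialgebraic description of (Lift), to which quantifier elimination applies. ∎

## D Proofs of Proposition 2 and Theorem 2

*Proof of Proposition 2.* We use a theorem of Kruglyak et al. (2002): for every rational $t\in[3/2,5/2]$, there are five finite-dimensional projections with sum $tI$. We may take them real by doubling the dimension.

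Fix an irrational $t\in(3/2,5/2)$. Let the columns of $X_0\in\mathbb R^{10\times5}$ be an orthonormal basis of
$$\Big\{(a,b)\in\mathbb R^5\times\mathbb R^5:\ a_l+b_l=\tfrac1t\textstyle\sum_ja_j\ \text{ for all }l\Big\}.$$
Let $X$ consist of the rows of $X_0$ and $-X_0$. The possible preactivations are exactly the matrices $\pm A_l,\pm B_l$ for which $A_l+B_l=\rho$ is independent of $l$ and $\sum_lA_l=t\rho$. Moreover, $\|U\|^2=\sum_l(\|A_l\|^2+\|B_l\|^2)$.

Since $|W|=W_++(-W)_+$, there is a fixed $Z\in\mathbb R^{20\times5}$ with
$$\langle Z,\psi(X)\rangle=\sum_l\langle V_l,|A_l|-|B_l|\rangle\le\|V\|\Big(\|U\|^2-2\sum_l\langle|A_l|,|B_l|\rangle\Big)^{1/2}\le w(\psi).\tag{8}$$
Suppose equality holds throughout and $U\ne0$. Then $A_lB_l=0$ for all $l$. So $\rho\ne0$, and each $A_l\rho^\dagger$ is a projection. Taking traces in $\sum_lA_l\rho^\dagger=t\rho\rho^\dagger$ shows that $t$ is rational, a contradiction.

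Next take rationals $t_j\to t$. Let $A_1,\dots,A_5$ be projections with sum $t_jI$, and let $B_l=(t_j/t)I-A_l$. Then $\sum_l\langle|A_l|,|B_l|\rangle\le|t_j/t-1|\,\|U\|^2$. Choosing $V_l$ proportional to $|A_l|-|B_l|$ and rescaling gives networks with $w(\psi_j)=1$ and $\langle Z,\psi_j(X)\rangle\to1$.

Pass to a subsequence along which $\psi_j(X)\to Y_0$, and set $Y=Y_0+Z$. For $\gamma=2$, the objective equals
$$\|Z\|^2+2+\|\psi(X)-Y_0\|^2+2\big(w(\psi)-\langle Z,\psi(X)\rangle\big).$$
Its infimum is $\|Z\|^2+2$. Attaining it would require $\psi(X)=Y_0\ne0$ and equality in (8), which is impossible. ∎

*Proof of Theorem 2.* We first find an $\varepsilon_0$-infeasible system with a solution in a finite factor.

Given a system and an integer $\ell$, consider linear functionals $f$ on noncommutative polynomials of degree at most $2\ell$ in self-adjoint symbols $Q_v$. Whenever the degrees allow, require that:

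- $f(1)=1$, and $|f(a)|\le1$ for every word $a$;
- $f(ab)=f(ba)$ and $f(a^*a)\ge0$ for all polynomials $a,b$;
- $f$ vanishes on the two-sided multiples of $Q_v^2-Q_v$ and of $\sum_{v\in e}Q_v-1$.

For each $\ell$, feasibility is decidable by quantifier elimination. A matrix solution makes every level feasible. If every non-halting machine produced an infeasible level in Lemma 1, then non-halting would be semidecidable. So some non-halting machine has a system that is feasible at every level.

A pointwise subsequential limit of the functionals is a tracial state on the universal $C^*$-algebra of this system. The tracial states form a compact convex set. The GNS representation of an extreme one generates a finite factor that contains a solution.

Now run the construction in the proof of Theorem 1 on this system. It is $\varepsilon_0$-infeasible, so every instance has $\mathrm{OPT}_{\rm mat}\ge\gamma/2$. By Lemmas 6 and 7, some instance has $\mathrm{OPT}_\infty\le3\gamma/g$. Since $g>6C(\log n)^\theta$, the theorem follows. ∎

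## E Proof of Theorem 3

Rescaling the two layers against each other makes $w(\psi)=\|U\|\|V\|$. Direct sums add both outputs and penalties. Hence the least penalty needed to represent a function is convex and positively homogeneous in that function.

**Lemma 8.** *Every $f:\Omega_d\to[-1,1]$ is computed by a matrix ReLU network with $w(\psi)\le16d^2$.*

*Proof.* By convexity, assume that $f$ takes values in $\{\pm1\}$. Consider the space $\bigotimes_{\omega\in\Omega_d}\mathbb R^2$, and let $D$ be its dimension. Let $\mathsf X_\omega,\mathsf Z_\omega$ be the real Pauli matrices on factor $\omega$.

For $2\le j\le d$, let $P_j$ permute the factors by flipping coordinate $j$ of $\omega$. For $x\in\Omega_d$, put
$$P_j(x)=\tfrac{x_1+x_j}2I+\tfrac{x_1-x_j}2P_j,\qquad P(x)=\prod_jP_j(x),\qquad F=\prod_{f(\omega)=-1}\mathsf X_\omega.$$
Then $P(x)\mathsf Z_{\mathbf 1}P(x)=\mathsf Z_x$ and $F\mathsf Z_xF=f(x)\mathsf Z_x$, so
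$$\big(P(x)\,\mathsf Z_{\mathbf 1}\,P(x)\,F\big)^2=f(x)I.$$
This writes $f(x)I=O_T(x)\cdots O_1(x)$ as a product of $T=4d$ orthogonal matrices. Since $x_1=1$, each $O_t$ is linear in $x$, and its coefficient matrices have total squared norm $D$.

With indices modulo $T$, define
$$W(x)=\sum_{t=1}^T\big(e_{t+1}e_t^\top\otimes O_t(x)+e_te_{t+1}^\top\otimes O_t(x)^\top\big).$$
Conjugating by the block diagonal matrix of partial products $O_{t-1}\cdots O_1$ turns $W(x)$ into $D$ copies of the adjacency matrix of a $T$-cycle, with one edge weighted by $f(x)$.

If $f(x)=1$, the eigenvalues of this cycle are $2\cos(2\pi j/T)$, and the positive ones sum to $2\cot(\pi/T)$. If $f(x)=-1$, they are $2\cos(2\pi(j+\frac12)/T)$, and the positive ones sum to $2/\sin(\pi/T)$. The difference of the two sums is $\mu=2\tan(\pi/(2T))\ge\pi/T$.

Define $W'(x)$ in the same way with $O_1$ negated. Then
$$f(x)=\frac{\operatorname{tr}W'(x)_+-\operatorname{tr}W(x)_+}{D\mu}.$$
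This is a matrix ReLU network with $\|U\|^2=4TD$ and $\|V\|^2=2TD/(D\mu)^2$. So $\|U\|\|V\|=2\sqrt2\,T/\mu\le T^2=16d^2$. ∎

*Proof of Theorem 3.* By Proposition 1, it suffices for the first claim to reproduce any conic network $\psi$ on $\Omega_d$ with penalty $O(d^3)\,w(\psi)$.

Put $a(x)=\mathrm{proj}_K(\sum_jx_jU_j)$, so that $\|a(x)\|\le\sqrt d\,\|U\|$. Let $\xi$ have independent uniform signs in an orthonormal basis of $E$. Then
$$\psi(x)=\mathbb E\big[v_\xi f_\xi(x)\big],\qquad v_\xi=(\langle V_l,\xi\rangle)_{l\le c},\qquad f_\xi(x)=\langle\xi,a(x)\rangle.$$
By Lemma 8, this finite average is a matrix ReLU network with penalty at most
$$16d^2\,\mathbb E\Big[\|v_\xi\|\max_{x\in\Omega_d}|f_\xi(x)|\Big].$$
We have $\mathbb E\|v_\xi\|^2=\|V\|^2$. Hoeffding's inequality and a union bound over $\Omega_d$ give $\mathbb E\max_xf_\xi(x)^2=O(d^2\|U\|^2)$. By Cauchy–Schwarz, the penalty is $O(d^3)\|U\|\|V\|\le O(d^3)\,w(\psi)$.

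For the second claim, draw $y$ uniformly from $\{\pm1\}^n$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives
$$\mathbb E\sup_{\|u\|\le1}|\langle y,(Xu)_+\rangle|\le2\,\mathbb E\|X^\top y\|\le2\sqrt{nd},$$
where $(\cdot)_+$ is now entrywise. Fix $y$ for which the supremum is at most $2\sqrt{nd}$. Every entrywise network then satisfies $\langle y,\psi(X)\rangle\le2\sqrt{nd}\,w(\psi)$.

Either its squared error is at least $n/4$, or $\langle y,\psi(X)\rangle\ge n/2$ and hence $w(\psi)\ge\frac14\sqrt{n/d}$. In both cases the objective is at least $\frac14\sqrt{n/d}$. Lemma 8 gives $\mathrm{OPT}_{\rm mat}\le16d^2$. ∎
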